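# The Linear-Quadratic Kernel of Parabolic Systems with Unbounded Control and Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin-Frankowski and Bensoussan expressed the reproducing kernel of a parabolic Linear Quadratic Regulator (LQR) through its closed-loop evolution, for a bounded control operator and a bounded state weight. We work in the same variational setting $V\subset H\subset V'$, with a coercive drift, a coercive cost and coefficients that are only measurable in time. We prove that their formula holds for control operators bounded into $V'$, provided the state weight is weaker than the squared $V$-norm by one logarithm. This covers Neumann control with boundary observation. The exponent of the logarithm is sharp: for each exponent below one, we construct a single-input system for which the formula is false.

## I. Introduction

Our starting point is Theorem 1 of Aubin-Frankowski and Bensoussan [1], which extends the finite dimensional result of [2]. It states that the controlled trajectories of a parabolic equation, normed by the LQR cost, form a Reproducing Kernel Hilbert Space (RKHS) whose kernel is given by a closed-loop Gramian. Unbounded control operators are left open in [1]. We refer to [3] for the counterpart in estimation, to [4], [5] for the Riccati theory of unbounded controls, and to [6], [7] for the fact that the control weight may then need a correction.

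This paper improves the theorem of [1] in two ways. First we prove the same formula, with no correction and no regularity in time, for control operators with values in $V'$ and state weights satisfying the logarithmic form bound (4) below with exponent $\gamma\ge1$. Second we show that no exponent $\gamma<1$ is valid for all coercive drifts. For $\gamma=0$ the formula already fails for the heat equation.

The question is close to the triangular factorization of positive operators. Gohberg and Krein [8] obtained such factorizations for a class of compact perturbations of the identity, Bessonov [9] obtained them for Wiener–Hopf operators, and Larson [10] proved that they do not always exist. Our operators need be of neither of the first two types, and our counterexample realizes an obstruction of Larson's kind within a parabolic LQR. We borrow the hole-filling argument of Widman [11] and an inequality of Gurarii–Gurarii and James [12], [13]. We apply the latter to Galerkin projections, for which a related estimate is due to Feischl [14]. The drift of the counterexample is inspired by McIntosh's example for Kato's square root problem [15].

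Section II gives the setting and two local estimates. Section III identifies the kernel in Theorem 1 and treats boundary control as an example. Section IV proves that the exponent is sharp.

## II. Linear Quadratic Regulator with unbounded operators

### A. Notation and assumptions

Let $U,V,H$ be real separable Hilbert spaces, with $V$ dense in $H$ and $\|\cdot\|_H\le\|\cdot\|_V$. The operators
$$A(t),M(t)\in\mathcal L(V,V'),\qquad B(t)\in\mathcal L(U,V'),\qquad N(t)\in\mathcal L(U,U)$$
are weakly measurable and bounded on $[0,T]$. The weights $M,N$ are symmetric, and for some $\alpha,\nu>0$ and $\beta\in\mathbb R$,
$$\langle A(t)v,v\rangle+\beta\|v\|_H^2\ge\alpha\|v\|_V^2,\qquad N(t)\ge\nu\,\mathrm{Id}.\tag{1}$$
The state equation and the cost from time $\tau$ are
$$y'+Ay=Bu,\qquad y(\tau)=h\in H,\tag{2}$$
$$\mathcal J_\tau(h,u)=\int_\tau^T\big[\langle My,y\rangle+(Nu,u)_U\big]dt.\tag{3}$$
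We say that $M$ has *exponent* $\gamma\ge0$ if, for some $C$,
$$|\langle M(t)v,v\rangle|\le C\Big(\frac{\|v\|_V^2}{(\log\lambda)^\gamma}+\lambda\|v\|_H^2\Big)\quad\text{for all }\lambda\ge2,\ v\in V,\ t\in[0,T].\tag{4}$$
For $\gamma=0$ this is no restriction. In [1], $B(t)\in\mathcal L(U,H)$ and $0\le M(t)\in\mathcal L(H,H)$ with uniform bounds, so (4) holds for every $\gamma$.

We write $\lesssim$ for inequality up to a constant, and extend $A$ to $\mathbb R$ as a bounded coercive family. Set $\|y\|_{\mathcal E}=\|y\|_{L^2(V)}+\|y\|_{L^\infty(H)}$. By Lions' theory [16], on a fixed bounded interval the equation $y'+Ay=F+G$, $y(\tau)=h$, has a unique solution in $L^2(V)\cap C(H)$, and
$$\|y\|_{\mathcal E}\lesssim\|h\|_H+\|F\|_{L^2(V')}+\|G\|_{L^1(H)}.\tag{5}$$
The same holds for the backward equation. Let $\Phi_A$ be the evolution family of $A$, and let $\mathcal GF$ solve $-p'+A^*p=F$, $p(T)=0$. Applying (5) to $\Phi_A^*(b,\cdot)v-v$ gives
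$$\int_{b-\delta}^b\|\Phi_A^*(b,\tau)v\|_V^2\,d\tau\lesssim\delta\|v\|_V^2,\qquad 0<\delta\le1.\tag{6}$$

### B. Optimal trajectories and local estimates

Let $\mathcal U=L^2(0,T;U)$, and let $\mathcal U_\tau$ be the subspace of controls vanishing before $\tau$. Denote by $y^u$ the trajectory with $y^u(0)=0$, and set
$$L_tu=y^u(t),\qquad p^u=\mathcal G(My^u),\qquad \Lambda u=Nu+B^*p^u.$$
Then $(\Lambda u,u)=\mathcal J_0(0,u)$. We assume
$$\Lambda\ge\nu\,\mathrm{Id},\tag{7}$$
which is automatic if $M\ge0$. The cost $\mathcal J_\tau(h,\cdot)$ then has a unique minimizer. We write $(P(\tau)h,h)_H$ for the minimum and $\Phi_{A,P}(\cdot,\tau)h$ for the optimal trajectory. In the bounded case these are the Riccati solution and the closed-loop evolution of [1]. We will not use the Riccati equation.

Given $f\in\mathcal U$, let $u_\tau$ attain
$$m(\tau)=\max_{u\in\mathcal U_\tau}\big[2(f,u)-(\Lambda u,u)\big],\qquad\text{and set}\quad r(\tau)=p^{u_\tau}(\tau).\tag{8}$$
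For $\tau\ge T$ all three quantities are zero. The control $u_\tau$ is the $\Lambda$-orthogonal projection of $\Lambda^{-1}f$ on $\mathcal U_\tau$. Hence $u_\tau$, $r(\tau)\in H$ and $m(\tau)$ are continuous in $\tau$, and $m$ is nonincreasing. Finally, let $\omega(a,b)$ be the supremum of $\|p^u\|_{\mathcal E}$ over controls of norm one supported in $[a,b]$.

**Claim 1.** *(i) Let $f=L_t^*z$ and $\chi=1_{[0,t)}\Phi_A^*(t,\cdot)z$. Then $f=B^*\chi$ and $\chi-r=1_{[0,t)}\Phi_{A,P}^*(t,\cdot)z$.*

*(ii) For any $f$ and $0\le a<b\le T$, with $\omega=\omega(a,b)$,*
$$\|r(a)-\Phi_A^*(b,a)r(b)\|_H^2\lesssim\omega^2\,(m(a)-m(b)),\tag{9}$$
$$\int_a^b\big\|N^{-1/2}\big(f-B^*\Phi_A^*(b,\cdot)r(b)\big)\big\|_U^2=(1+O(\omega))\,(m(a)-m(b)).\tag{10}$$

*Proof.* (i) Integration by parts gives $f=B^*\chi$, so $u_\tau=0$ for $\tau\ge t$. For $\tau<t$, the optimal control $\hat u$ from $(\tau,h)$ satisfies $(\Lambda\hat u,v)=-(h,p^v(\tau))_H$ for all $v\in\mathcal U_\tau$. Therefore
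$$(L_t\hat u,z)_H=(\hat u,f)=(\Lambda\hat u,u_\tau)=-(h,r(\tau))_H.$$
We conclude with $\Phi_{A,P}(t,\tau)h=\Phi_A(t,\tau)h+L_t\hat u$.

(ii) Put $v=u_a-u_b$, so that $(\Lambda v,v)=m(a)-m(b)$. Before time $b$ we have $p^{u_b}=\Phi_A^*(b,\cdot)r(b)$. Thus
$$\Lambda v=g:=f-B^*\Phi_A^*(b,\cdot)r(b)\ \text{ on }(a,b),\qquad \Lambda v=0\ \text{ on }(b,T).$$
Write $v=v_1+v_2$ with $v_1=1_{(a,b)}v$. Then $(\Lambda v_2,v_2)=-(B^*p^{v_1},v_2)$, whence $\|v_2\|\lesssim\omega\|v\|$ and $\|p^v\|_{\mathcal E}\lesssim\omega\|v\|$. This proves (9), whose left side is $\|p^v(a)\|_H^2$. It also gives $N^{-1}g=v+O(\omega\|v\|)$ in $L^2(a,b;U)$. Pairing with $g$ yields (10). ∎

**Claim 2.** *Under (4), $\omega(a,a+\delta)\lesssim|\log\delta|^{-\gamma}$ for $0<\delta\le1/16$.*

*Proof.* Let $c=a+\delta^{1/2}$, $h\in H$ and $E(x)=\int_a^{a+x}\|\Phi_A^*(c,\tau)h\|_V^2d\tau$. If $2x\le\delta^{1/2}$, there is $b\in(a+x,a+2x)$ with
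$$x\|\Phi_A^*(c,b)h\|_V^2\le E(2x)-E(x).$$
By (6), $E(x)\le C(E(2x)-E(x))$, that is, $E(x)\le\frac C{1+C}E(2x)$. Iteration gives $E(\delta)\lesssim\delta^{2\kappa}\|h\|_H^2$ for some $\kappa>0$.

Let $u$ have norm one and support in $[a,a+\delta]$. By duality $\|y^u(c)\|_H\lesssim\delta^\kappa$, hence $\|y^u\|_{L^2(c,T;V)}\lesssim\delta^\kappa$. On $(a,c)$ we use the polarized form of (4) with $\lambda=\delta^{-1/4}$. For any $w$ of finite energy we obtain
$$\Big|\int_0^T\langle My^u,w\rangle\Big|\lesssim\big(|\log\delta|^{-\gamma}+\delta^{1/4}+\delta^\kappa\big)\|w\|_{\mathcal E}.$$
Take $w=0$ before $\tau$, and $w'+Aw=F$, $w(\tau)=h$ afterwards. The integral equals $(p^u(\tau),h)_H+\int_\tau^T\langle F,p^u\rangle$. Since $\tau,h,F$ are arbitrary, (5) gives the claim. ∎

## III. Kernel of the regulator with unbounded operators

### A. The space of trajectories

Let $J_0\in\mathcal L(H,H)$ be self-adjoint, with
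$$J_0+P(0)\ \text{ positive and invertible}.\tag{11}$$
As in [1], let $\mathcal H$ be the space of all solutions of (2) on $[0,T]$, with
$$\|y\|_{\mathcal H}^2=(J_0y(0),y(0))_H+\min\{\mathcal J_0(y(0),u): u\text{ generates }y\}.$$
Write $u=\hat u+v$, where $\hat u$ is optimal from $(0,h)$. Then $y(t)=\Phi_{A,P}(t,0)h+L_tv$, and
$$(J_0h,h)_H+\mathcal J_0(h,u)=((J_0+P(0))h,h)_H+(\Lambda v,v).$$
The right side is the square of an equivalent Hilbert norm on $H\times\mathcal U$, and $\mathcal H$ is the quotient by the null space of $(h,v)\mapsto y$. The functional $(y(t),z)_H$ vanishes on this null space and is represented by the pair
$$\big((J_0+P(0))^{-1}\Phi_{A,P}^*(t,0)z,\ \Lambda^{-1}L_t^*z\big).$$
So $\mathcal H$ is a RKHS with kernel $K=K^0+K^1$, where
$$K^0(s,t)=\Phi_{A,P}(s,0)(J_0+P(0))^{-1}\Phi_{A,P}^*(t,0),\qquad K^1(s,t)=L_s\Lambda^{-1}L_t^*.\tag{12}$$
This much is standard. The difficulty is to express $K^1$ in closed loop.

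### B. The closed-loop formula

We now state our main result.

**Theorem 1.** *Assume (1), (7) and (11). There is $\gamma_0<1$, depending only on $\alpha$, $\beta$, $\sup_t\|A(t)\|$ and $T$, with the following property. If $M$ has an exponent $\gamma>\gamma_0$, in particular if it has exponent $1$, then*
$$\int_0^t\|\Phi_{A,P}^*(t,\tau)z\|_V^2\,d\tau\lesssim\|z\|_H^2,\tag{13}$$
*and the reproducing kernel of $\mathcal H$ is*
$$\begin{aligned}K(s,t)={}&\Phi_{A,P}(s,0)(J_0+P(0))^{-1}\Phi_{A,P}^*(t,0)\\&+\int_0^{\min(s,t)}\Phi_{A,P}(s,\tau)B(\tau)N^{-1}(\tau)B^*(\tau)\Phi_{A,P}^*(t,\tau)\,d\tau.\end{aligned}\tag{14}$$
*The integral is a weak one: tested on $z,z'\in H$, its integrand is $(N^{-1}B^*\Phi_{A,P}^*(t,\tau)z,\,B^*\Phi_{A,P}^*(s,\tau)z')_U$.*

*Proof.* We show that, for every $f\in\mathcal U$,
$$\|r\|_{L^2(V)}\lesssim\|f\|,\qquad(\Lambda^{-1}f,f)=\int_0^T\|N^{-1/2}(f-B^*r)\|_U^2.\tag{15}$$
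Since $r$ is linear in $f$, the theorem then follows by polarization from (12) and Claim 1(i). Let $\|f\|=1$.

*Step 1: approximation of $r$.* Define
$$G_\delta(\tau)=\frac{r(\tau)-\Phi_A^*(\tau+\delta,\tau)r(\tau+\delta)}\delta,\qquad r_\delta=\mathcal GG_\delta.$$
Variation of constants gives $r_\delta(\tau)=\delta^{-1}\int_\tau^{\tau+\delta}\Phi_A^*(b,\tau)r(b)\,db$, so that $r-r_\delta=\delta^{-1}\int_0^\delta xG_x\,dx$. Moreover $\int_0^T(m(\tau)-m(\tau+\delta))d\tau\le\delta m(0)$. By (9) and Claim 2,
$$\|G_\delta\|_{L^2(H)}\lesssim\delta^{-1/2}|\log\delta|^{-\gamma},\qquad\|r-r_\delta\|_{L^2(H)}\lesssim\delta^{1/2}|\log\delta|^{-\gamma}.$$
Hence $r=r_{1/16}+\sum_{n\ge4}\Delta_n$ in $L^2(H)$, where $\Delta_n=r_{2^{-n-1}}-r_{2^{-n}}$ satisfies
$$\Delta_n=\mathcal GF_n,\qquad2^{n/2}\|\Delta_n\|_{L^2(H)}+2^{-n/2}\|F_n\|_{L^2(H)}\lesssim n^{-\gamma}.\tag{16}$$
For $\gamma\le1$ these bounds are not summable, so convergence in $L^2(V)$ requires some cancellation.

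*Step 2: convergence in $L^2(V)$.* Let $S\ge\mathrm{Id}$ be the self-adjoint operator on $H$ with $D(S^{1/2})=V$ and $\|S^{1/2}v\|_H=\|v\|_V$. Let $\pi_k=1_{[2^k,\infty)}(S)$, and let $\mathcal G_k$ be the analogue of $\mathcal G$ for $\pi_kA^*\pi_k$ on $\pi_kV\subset\pi_kH$. It satisfies (5) uniformly in $k$. The operators
$$R_k=(\mathrm{Id}-\mathcal G_k\pi_kA^*)(\mathrm{Id}-\pi_k)$$
are therefore bounded on $L^2(V)$ by a constant $C_0\ge1$ depending only on $\alpha,\beta,\sup\|A\|,T$.

The function $R_ky$ is the unique $w\in L^2(V)$ such that
$$(\mathrm{Id}-\pi_k)(w-y)=0,\qquad-(\pi_kw)'+\pi_kA^*w=0,\qquad(\pi_kw)(T)=0.$$
It follows that $R_0=0$, that $R_kR_l=R_{\min(k,l)}$, and that $(\mathrm{Id}-R_k)\mathcal G=\mathcal G_k\pi_k$. In particular,
$$\|R_ky\|_{L^2(V)}\lesssim2^{k/2}\|y\|_{L^2(H)},\qquad\|(\mathrm{Id}-R_k)\mathcal GF\|_{L^2(V)}\lesssim2^{-k/2}\|F\|_{L^2(H)}.$$
With $D_k=R_{k+1}-R_k$, (16) gives
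$$\Delta_n=\sum_{k\ge0}D_k\Delta_n,\qquad\|D_k\Delta_n\|_{L^2(V)}\lesssim2^{-|k-n|/2}n^{-\gamma}.\tag{17}$$

We next prove the inequality of [12], [13] in the form we need. There are $q>1$ and $C_1$, depending only on $C_0$, such that for finite sums with $x_k\in\operatorname{Ran}D_k$,
$$\Big\|\sum x_k\Big\|\le C_1\Big(\sum\|x_k\|^q\Big)^{1/q}.\tag{18}$$
If $R_kx=x$ and $R_kx'=0$, then $\|x\|\le C_0\|x+sx'\|$ for all real $s$. Hence $|(x,x')|\le\vartheta\|x\|\|x'\|$, with $\vartheta=(1-C_0^{-2})^{1/2}<1$. Choose $q>1$ such that $\vartheta_1=2^{-1/q}(2+2\vartheta)^{1/2}<1$, and put $C_1=(1-\vartheta_1)^{-1}$.

Normalize $\sum\|x_k\|^q=1$. We can split the sum, in order, as $x+x_k+x'$, so that the $q$-th powers in each outer group add up to at most $1/2$. By induction on the number of terms, $\|x\|,\|x'\|\le C_12^{-1/q}$. The whole sum then has norm at most $C_1\vartheta_1+1=C_1$, which proves (18).

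By (17), (18) and Young's convolution inequality,
$$\Big\|\sum_{n=n_1}^{n_2}\Delta_n\Big\|_{L^2(V)}\lesssim\Big(\sum_{n\ge n_1}n^{-\gamma q}\Big)^{1/q}.$$
Set $\gamma_0=1/q$. For $\gamma>\gamma_0$ we conclude that $r_{2^{-n}}\to r$ in $L^2(V)$ and $\|r\|_{L^2(V)}\lesssim1$.

*Step 3: the identity in (15).* For $w\in L^2(0,T;V)$, extended by zero, let
$$|w|_\delta^2=\frac1\delta\int_0^T\int_\tau^{\tau+\delta}\|\Phi_A^*(b,\tau)w(b)-w(\tau)\|_V^2\,db\,d\tau.$$
By (6), $|w|_\delta\lesssim\|w\|_{L^2(V)}$. If $w=\mathcal GG$ with $G\in L^2(H)$, then $w-\Phi_A^*(b,\cdot)w(b)$ solves the backward equation with source $G$ and vanishes at $b$. Applying (5) on $(b-\delta,b)$ gives $|w|_\delta^2\lesssim\delta\|G\|_{L^2(H)}^2$. By Step 2, $r$ is a limit of such functions, so $|r|_\delta\to0$ as $\delta\to0$.

Now apply (10) on $[b-\delta,b]\cap[0,T]$ and integrate over $b\in(0,T+\delta)$. With Claim 2,
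$$(1+o(1))\,m(0)=\frac1\delta\int_0^T\int_\tau^{\tau+\delta}\big\|N^{-1/2}(\tau)\big(f(\tau)-B^*(\tau)\Phi_A^*(b,\tau)r(b)\big)\big\|_U^2\,db\,d\tau.$$
The right side tends to the integral in (15), while $m(0)=(\Lambda^{-1}f,f)$. ∎

Condition (4) entered only through Claim 2. Hence (13) and (14) also hold without (4) whenever $\|B^*(t)v\|_U\lesssim\|v\|_V^\theta\|v\|_H^{1-\theta}$ for some $\theta\in[0,1)$. Indeed, the identity $\int\langle F,y^u\rangle=(u,B^*\mathcal GF)$ and Hölder's inequality then give $\omega(a,a+\delta)\lesssim\delta^{(1-\theta)/2}$.

### C. Example of diffusion with boundary control and observation

Let $\Omega$ be a bounded Lipschitz domain, $V=H^1(\Omega)$ and $H=L^2(\Omega)$. Consider
$$\partial_ty=\operatorname{div}(a(t,x)\nabla y)\ \text{ in }\Omega,\qquad a\nabla y\cdot n=u\ \text{ on }\partial\Omega,$$
where $a$ is bounded, measurable and uniformly elliptic. Take $U=L^2(\partial\Omega)$ or $H^{-1/2}(\partial\Omega)$, $N=\mathrm{Id}$, $J_0=\mathrm{Id}$ and $\langle Mv,v\rangle=\int_{\partial\Omega}v^2$. Neither $B$ nor $M$ is allowed in [1].

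The trace inequality $\int_{\partial\Omega}v^2\lesssim\|v\|_V\|v\|_H$ gives (4) for every $\gamma$, so the kernel is (14). The representer theorem [17] then applies as in [1]. If an objective depends on $y(t_1),\dots,y(t_n)$ and is strictly increasing in $\|y\|_{\mathcal H}$, its minimizers have the form $\sum_kK(\cdot,t_k)z_k$.

## IV. Sharpness of the exponent

**Theorem 2.** *Let $0\le\gamma<1$ and $0<\eta<1$. There is a system on $[0,2]$ satisfying (1) and (4), with $U=\mathbb R$, $N=1$, $M\ge0$ and $B(t)\in H$ for almost every $t$, and there is $z\in H$, such that*
$$(K^1(1,1)z,z)_H=1,\qquad\int_0^1|B^*(\tau)\Phi_{A,P}^*(1,\tau)z|^2d\tau\le\eta.$$
*Thus (14) is false. Moreover, $(K^1(1,1)z,z)_H$ is not absolutely continuous as a function of the initial time of the problem. For $\gamma=0$ one can take $V=H^1(\mathbb R)$, $H=L^2(\mathbb R)$ and $A=-\partial_x^2$.*

By the second assertion, no other integrand independent of the initial time can repair (14). For the proof, we build an operator $\Lambda$ for which the function $m$ of (8) decreases mostly on a Cantor set of measure zero, and we then realize $\Lambda$ by a parabolic system. Constants in this section do not depend on the large even integer $d$ used below.

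### A. A finite dimensional problem

Let $\varrho=d^3$ and $D=\varrho^d$. Fix $\theta(x)=\theta_0(x)e^{ix}$, with $\theta_0\in C_c^\infty(0,1)$ real and $\int\theta_0^2=2$. For $1\le n\le d$ set
$$\psi_n(x)=\varrho^n\big(\theta(x)-\theta(x-2\varrho^{-n})\big),\qquad q_{n,l}=\varrho^{-n}\operatorname{Re}\big((-i)^l\psi_n(l\varrho^{-n})\big),$$
and $q_n(\zeta)=\sum_lq_{n,l}\zeta^l$. For large $d$, the $\psi_n$ have mean zero, are bounded in $C^1$, and are supported in a fixed compact subset of $(0,1)$.

The polynomial $q_n$ is $1+\zeta^2$ times a polynomial with $O(\varrho^n)$ bounded coefficients. The coefficients of $(1+\zeta^2)q_n$ are $O(\varrho^{-2n})$. Hence
$$|q_n(e^{i\xi})|\lesssim\min\big(\varrho^n|\cos\xi|,\ (\varrho^n|\cos\xi|)^{-1}\big).$$
For $0\le\varepsilon\le1/d$, the function $\kappa(\xi)=\varepsilon\sum_n|q_n(e^{i\xi})|^2$ therefore satisfies
$$\sup\kappa\lesssim\varepsilon,\qquad\int_0^\pi\frac{\kappa(\xi)}{|\cos\xi|}d\xi\lesssim\varepsilon d.\tag{19}$$
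By the Fejér–Riesz theorem, $1+\kappa=|\Xi|^2$ on the unit circle, where $\Xi$ is a real polynomial of degree at most $D$, without zeros in the closed disc, and $\Xi(0)>0$.

We choose $\varepsilon$ so that $\Xi(i)=i$. Since $|\Xi(i)|=1$, only the argument matters. The conjugate function formula gives $\operatorname{Im}\log\Xi(i)=\mathcal I(\log(1+\kappa))$, where, for smooth even $g$ vanishing at $\pi/2$,
$$\mathcal I(g)=\sum_{l>0}\hat g_l\sin\frac{l\pi}2=\frac1{2\pi}\int_0^\pi\frac{g(\xi)}{\cos\xi}d\xi.$$
Put $b_l=i^lq_{n,l}=\frac12\varrho^{-n}\big(\psi_n+(-1)^l\overline{\psi_n}\big)(l\varrho^{-n})$. Summing the alternating terms in pairs, we find $\sum_{k<l}b_k=\theta(l\varrho^{-n})+O(\varrho^{-n})$, and then
$$\mathcal I(|q_n|^2)=\operatorname{Im}\sum_{k<l}b_l\overline{b_k}=\operatorname{Im}\int\theta'\overline\theta+O(\varrho^{-n})=2+O(\varrho^{-n}).$$
With (19), this gives $\operatorname{Im}\log\Xi(i)=\varepsilon d\,(2+O(1/d))$. By continuity, some $\varepsilon\le1/d$ gives the value $\pi/2$. We fix this $\varepsilon$.

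Index the coordinates of $\mathbb R^{\varrho D}$ by $0\le l<\varrho D$, and define
$$(Q_nx)_{k}=\sum_lq_{n,k-l}\,x_l\quad(\varrho^n\le k<\varrho D),\qquad W=\varepsilon\sum_nQ_n^*Q_n.$$
By (19), $0\le W\le\mathrm{Id}$ for large $d$. Let $\mathbf c_l=\cos(l\pi/2)$ and $\mathbf s_l=\sin(l\pi/2)$. Since $q_n(\pm i)=0$, we have $W\mathbf c=0$. Set
$$m_l^\circ=\max\{2(\mathbf c,x)-|x|^2-(Wx,x):\ x_k=0\text{ for }k<l\}.$$
This sequence decreases from $\varrho D/2$ to $0$. It does so almost entirely at the odd indices, although $\mathbf c$ vanishes there.

**Proposition 1.** $\sum_{l\text{ even}}(m_l^\circ-m_{l+1}^\circ)\lesssim D$.

*Proof.* Let $b=\varrho D-D$. We have $m_b^\circ\le D$, and the trial vector $1_{\ge D}\mathbf c$ gives $m_0^\circ-m_D^\circ\le2D$. It remains to treat even $l\in[D,b)$.

Let $Z$ be the right shift on bounded sequences indexed by $\mathbb Z$. From $\Xi(i)=i$ we get $\Xi(Z)\mathbf c=\mathbf s$ and $\Xi(Z^{-1})\mathbf s=\mathbf c$. The sequence $x=\Xi(Z)^{-1}(1_{>l}\mathbf s)$ is supported in $k>l$. Because $\mathbf s_l=0$, it satisfies
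$$\big(\Xi(Z^{-1})\Xi(Z)x\big)_k=\mathbf c_k\qquad\text{for all }k\ge l,$$
including $k=l$. Furthermore,
$$\Xi(Z)(x-1_{>l}\mathbf c)=1_{>l}\,\Xi(Z)(1_{(l-D,l]}\mathbf c),$$
so $|x-1_{>l}\mathbf c|^2\lesssim D$.

Restrict $x$ to $[0,\varrho D)$ and put $e=(\mathrm{Id}+W)(\mathbf c-x)$. The rows of $\mathrm{Id}+W$ with index in $[D,b)$ are those of $\Xi(Z^{-1})\Xi(Z)$, so $e$ vanishes on $[l,b)$. Since $W$ has bandwidth at most $D$, we also have $|1_{\ge b}e|^2\lesssim D$.

Let $(w_l)$ be the $(\mathrm{Id}+W)$-orthonormal basis obtained by Gram–Schmidt from the last coordinate backwards. Then $w_l$ is supported in $k\ge l$ and is $(\mathrm{Id}+W)$-orthogonal to every vector supported in $k>l$. Hence
$$m_l^\circ-m_{l+1}^\circ=(w_l,\mathbf c)^2=(w_l,e)^2\lesssim D\,|1_{\ge b}w_l|^2.$$
Since $(\mathrm{Id}+W)w_l$ vanishes for $k\ge b$, we have $|1_{\ge b}w_l|\le|Xw_l|$, where $X=1_{\ge b}W1_{<b}$. Also $\sum_lw_l\otimes w_l=(\mathrm{Id}+W)^{-1}\le\mathrm{Id}$, so $\sum_l|Xw_l|^2\le\|X\|_{\rm HS}^2$. Finally, $1_{\ge b}Q_n^*Q_n1_{<b}$ has $O(\varrho^{2n})$ nonzero entries, each $O(\varrho^{-n})$. Therefore $\|X\|_{\rm HS}\lesssim\varepsilon d\le1$. ∎

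### B. Concentration on a Cantor set

We use the above objects with $d=d_j=2^jd_0$, $j\ge0$, adding the index $j$ when needed. The only *cell* of generation $0$ is $[0,1]$. A cell $I$ of generation $j$, of length $\ell_j$, is cut into $\varrho_jD_j$ equal consecutive intervals $I_l$, of length $\ell_{j+1}$. Those with $l$ even are the *gaps* of $I$, said to be of generation $j$. Those with $l$ odd are cells of generation $j+1$. Together the gaps have full measure in $[0,1]$.

Define the unit vector $e_I=(2/\ell_j)^{1/2}\sum_l\mathbf c_l1_{I_l}$, which is supported in the gaps of $I$. Let $E_I:\mathbb R^{\varrho D}\to L^2(I)$ be the isometry sending the $l$-th basis vector to $\ell_{j+1}^{-1/2}1_{I_l}$ for even $l$, and to $e_{I_l}$ for odd $l$. Then $e_I=E_I\mathbf c/|\mathbf c|$. On $L^2(0,2)$ set
$$\Lambda=\mathrm{Id}+\sum_j\ \sum_{I\text{ of generation }j}E_IW_jE_I^*,\qquad f=e_{[0,1]}.\tag{20}$$
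If a cell $I'$ is contained in $I_l$, then $E_{I'}(\mathbf c^\perp)$ is orthogonal to $e_{I_l}$. This holds by construction if $I'=I_l$, and by disjointness of supports otherwise. So the terms of the sum have mutually orthogonal ranges, $\mathrm{Id}\le\Lambda\le2\,\mathrm{Id}$, and $\Lambda f=f$. With $m$ defined by (8), $\mu=-dm$ is a probability measure on $[0,1]$ without atoms.

**Proposition 2.** *If $d_0$ is large enough, the union of all gaps has $\mu$-measure at most $\eta$.*

*Proof.* Fix a cell $I=[a,b]$ of generation $j$. Define $\Lambda^I$ on $L^2(I)$ by keeping in (20) only the cells contained in $I$. Let $m^I$ be the function (8) for the pair $(\Lambda^I,e_I)$. It decreases from $1$ to $0$.

The terms of $\Lambda^I$ coming from strictly smaller cells are nonnegative and vanish on $\operatorname{Ran}E_I$. Projecting on this range shows that $m^I=2m_l^\circ/(\varrho D)$ at the left endpoint of $I_l$. By Proposition 1, the total decrease of $m^I$ on the gaps of $I$ is $O(1/\varrho_j)$.

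The remaining terms of the sum in (20), and $f$, depend on $u|_I$ only through $x=(u,e_I)$. For $\tau\in I$, we maximize first over $u|_{(b,2)}$ and obtain
$$m(\tau)=m(b)+\max_{v\in L^2(\tau,b)}\big[2c_1x-c_2x^2-(\Lambda^Iv,v)\big],\qquad x=(v,e_I).$$
The constants do not depend on $\tau$, and $0\le c_2\le\|\Lambda-\mathrm{Id}\|\le1$. For given $x$, the least value of $(\Lambda^Iv,v)$ is $x^2/m^I(\tau)$, with $x=0$ forced if $m^I(\tau)=0$. Thus
$$m(\tau)=m(b)+\frac{c_1^2\,m^I(\tau)}{1+c_2\,m^I(\tau)}.$$
Hence $\mu(I)\ge c_1^2/2$, and the gaps of $I$ have measure $\lesssim c_1^2/\varrho_j\lesssim\mu(I)/\varrho_j$. Summing over all cells gives a total $\lesssim\sum_jd_j^{-3}\lesssim d_0^{-3}$. ∎

### C. Realization by a parabolic system

*Proof of Theorem 2.* We construct a system whose operator $\Lambda$ is (20) and for which $L_1^*z=f$.

*Step 1: the functionals to be penalized.* Write $\Lambda=\mathrm{Id}+\sum_{k\ge1}\varphi_k\otimes\varphi_k$, where each $\varphi_k$ is the image under $\varepsilon^{1/2}E_I$ of a row of some $Q_n$. If $I$ has generation $j$, we say that $k$ has type $(j,n)$ and set $h_k=\varrho^n\ell_{j+1}$. Then $\varphi_k$ is supported in an interval $[t_k-h_k,t_k]\subset[0,1]$. Each time belongs to $O(\varrho^n)$ such intervals of type $(j,n)$.

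Let $e_j^0=\ell_{j+1}^{1/2}\sum_IE_I\mathbf c$ and $e_j^1=\ell_{j+1}^{1/2}\sum_IE_I\mathbf s$, with sums over generation $j$. These functions are bounded by $\sqrt2$, and are supported in the gaps of generations $j$ and $j+1$ respectively. Row $l'$ of $Q_n$ has entries
$$\varrho^{-n}\operatorname{Re}\big((-i)^{l'}\psi_n((l'-l)\varrho^{-n})(\mathbf c_l+i\mathbf s_l)\big).$$
Letting $l$ vary continuously in the argument of $\psi_n$ changes these entries by $O(\varrho^{-2n})$. Therefore
$$\varphi_k=\varphi_k^0e_j^0+\varphi_k^1e_j^1+\tilde\varphi_k,$$
where $\varphi_k^0,\varphi_k^1$ are smooth, have mean zero and are supported in $[t_k-h_k,t_k]$, and
$$|\varphi_k^\iota|+h_k|\partial_t\varphi_k^\iota|+\varrho^n|\tilde\varphi_k|\lesssim(d\varrho^nh_k)^{-1/2},\qquad\iota=0,1.\tag{21}$$
Both $\varphi_k$ and $\tilde\varphi_k$ vanish outside the gaps of generations $j$ and $j+1$.

*Step 2: a bank of filters.* Fix $\sigma\in(\gamma,1)$. For each $j$ and each $\iota\in\{0,1\}$, introduce a state $a=a^{j,\iota}\in\mathbb R^{d+1}$ with
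$$a_n'+\lambda_na_n=d^{(\sigma-1)/2}\lambda_n\,e_j^\iota u,\qquad\lambda_n=(\varrho^n\ell_{j+1})^{-1},\quad1\le n\le d+1.\tag{22}$$
Write $(1-\zeta)^\sigma=\sum_{l\ge0}g_l\zeta^l$, so that $g_0=1$ and $\sum_{l\ge1}|g_l|=1$. Extend $a$ by zero to $\mathbb Z$, and set
$$\|a\|_H^2=\sum_{n,l}\frac{g_{|n-l|}\,a_na_l}{\max(\lambda_n,\lambda_l)},\qquad[a]^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\xi}|^\sigma\Big|\sum_na_ne^{in\xi}\Big|^2d\xi,$$
and $\|a\|_V^2=[a]^2+\|a\|_H^2$. The first form is positive definite, because the matrix $(g_{|n-l|}\varrho^{-|n-l|/2})$ is diagonally dominant. With $\mathbf 1=(1,\dots,1)$, the definition of $[\cdot]$ gives
$$d^{-2}|a|^2\lesssim\sum_{n\in\mathbb Z}|a_n-a_{n+1}|^2\lesssim[a]^2,\qquad[\mathbf 1]^2\lesssim d^{1-\sigma}.\tag{23}$$

The drift $\Sigma=\operatorname{diag}(\lambda_n)$ has the form
$$(\Sigma a,\tilde a)_H=\sum_{n\ge l}g_{n-l}\,a_l\tilde a_n+O(\varrho^{-1}|a||\tilde a|).$$
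The main term has symbol $(1-e^{i\xi})^\sigma$, whose argument is at most $\pi\sigma/2$ in modulus. By (23), the error is $O(d^{-1}[a][\tilde a])$. For large $d_0$ we thus have
$$|(\Sigma a,\tilde a)_H|\lesssim[a][\tilde a],\qquad(\Sigma a,a)_H\gtrsim[a]^2.\tag{24}$$
By (23) and (24), the input vector $d^{(\sigma-1)/2}\Sigma\mathbf 1$ is bounded in $V'$ uniformly in $j$.

Let $k$ have type $(j,n)$, and let $\Theta$ be the compactly supported primitive of $\varphi_k^\iota$. From (22), in the sense of distributions,
$$(\partial_t+\lambda_n)(\partial_t+\lambda_{n+1})(a_n-a_{n+1})=d^{(\sigma-1)/2}(\lambda_n-\lambda_{n+1})\,\partial_t(e_j^\iota u).$$
Testing against $\Theta$ gives
$$\int\varphi_k^\iota e_j^\iota u=d^{(1-\sigma)/2}\int\chi_k^\iota\,(a_n-a_{n+1}),\qquad\chi_k^\iota=-\frac{(\lambda_n-\partial_t)(\lambda_{n+1}-\partial_t)\Theta}{\lambda_n-\lambda_{n+1}}.\tag{25}$$
Since $\lambda_n=1/h_k$, (21) yields $|\chi_k^\iota|\lesssim(d\varrho^nh_k)^{-1/2}$.

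*Step 3: the system.* For each $k\ge1$, add a scalar state $y_k$, with squared norms $y_k^2$ in $H$ and $y_k^2/h_k$ in $V$, governed by
$$y_k'+\frac{y_k}{h_k}=c\,e^{(t_k-t)/h_k}\Big(d^{\sigma/2}\tilde\varphi_ku+d^{1/2}\sum_\iota\chi_k^\iota\,(a_n^{j,\iota}-a_{n+1}^{j,\iota})\Big).\tag{26}$$
Here $c>0$ is a small constant. Add also $y_0'+y_0=e^{1-t}fu$, with $h_0=1$. Let $H$ and $V$ be the Hilbert sums of all these spaces, and let $z$ be the unit vector of the coordinate $y_0$. Then $L_1^*z=f$.

The last term of (26) belongs to the drift. By the bound on $\chi_k^\iota$, the overlap bound and (23), its squared $V'$-norm, summed over $k$, is $\lesssim c^2\sum_{j,\iota}[a^{j,\iota}]^2$. Together with (24), this shows that $A(t)$ is bounded from $V$ to $V'$ and satisfies (1) for small $c$.

By (21) and Step 2, each generation contributes $O(1)$ to $\|B(t)\|_{V'}^2$, and at most two generations contribute at any time. So $B$ is bounded in $V'$. On each gap, $B$ has finitely many nonzero coordinates, and is bounded and piecewise continuous in $H$.

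For a null initial state, (25) and (26) give
$$y_k(t)=c\,d^{\sigma/2}e^{-(t-t_k)/h_k}(\varphi_k,u)\qquad\text{for }t\ge t_k.$$
Writing $j(k)$ for the generation of $k$, we therefore set
$$\langle M(t)y,y\rangle=\frac2{c^2(1-e^{-2})}\sum_{k\ge1}d_{j(k)}^{-\sigma}\,1_{(t_k,t_k+h_k)}(t)\,\frac{y_k^2}{h_k}.$$
Then $\mathcal J_0(0,u)=\|u\|^2+\sum_k(\varphi_k,u)^2=(\Lambda u,u)$. Moreover,
$$1\le\log(1/h_k)\le\log(1/\ell_{j+1})\lesssim d_j\log d_j.$$
Since $\sigma>\gamma$, we get $d_j^{-\sigma}\lesssim(\log(1/h_k))^{-\gamma}$. Separating the indices with $1/h_k\le\lambda$ from the others proves (4).

*Step 4: the heat equation.* For $\gamma=0$ the filters are not needed. Put $\varphi_0=f$ and $t_0=1$. By (21), $\sum_{k\ge0}h_k\varphi_k(t)^2\lesssim1$. Choose pairwise disjoint symmetric sets $\Omega_k\subset\{\xi:1\le h_k\xi^2\le2\}$ of positive measure. Let $\Pi_k$ be the corresponding Fourier projections on $L^2(\mathbb R)$, and let $v_k\in\operatorname{Ran}\Pi_k$ be real unit vectors. With $A=-\partial_x^2$, take $z=v_0$ and
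$$B(t)=\sum_{k\ge0}\varphi_k(t)\,e^{(t_k-t)A}v_k,\qquad M(t)=\sum_{k\ge1}\frac{1_{(t_k,t_k+h_k)}(t)\,\Pi_k}{\int_0^{h_k}\|e^{-sA}v_k\|_H^2\,ds}.$$
Then $\|B(t)\|_{H^{-1}}\lesssim1$ and $0\le M(t)\le e^4A$. On each gap, $B$ is again bounded and piecewise continuous in $H$. For $t\ge t_k$ we have $\Pi_ky^u(t)=(\varphi_k,u)e^{-(t-t_k)A}v_k$, so this system has the same $\Lambda$ and the same $L_1^*z$.

*Step 5: failure of the formula.* In both systems, $m(\tau)$ is the value of $(K^1(1,1)z,z)_H$ for the problem posed on $[\tau,2]$, and $m(0)=1$. By Proposition 2, $\mu$ gives mass at least $1-\eta$ to a set of Lebesgue measure zero. Hence $m$ is not absolutely continuous.

Let $b$ be an interior point of a gap at which $B$ is continuous and $m$ is differentiable. By (5), $\omega(b-\delta,b)\to0$ as $\delta\to0$. Dividing (10) by $\delta$ and using Claim 1(i), we get
$$-m'(b)=|B^*(b)\Phi_{A,P}^*(1,b)z|^2.$$
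This holds for almost every $b\in[0,1]$. The integral of the right side is therefore at most the $\mu$-measure of the gaps, which is at most $\eta$. ∎

## Conclusion

Theorems 1 and 2 determine the range of the closed-loop kernel formula of [1] on the scale (4). With control operators bounded into $V'$ and a coercive cost, the formula holds for every measurable coercive drift if and only if $\gamma\ge1$. For a given drift the exponent can be lowered, and we have not determined its best value for the heat equation. Hyperbolic equations lie outside our setting.

## References

[1] P.-C. Aubin-Frankowski and A. Bensoussan. Operator-valued kernels and control of infinite dimensional dynamic systems. arXiv, June 2022.

[2] P.-C. Aubin-Frankowski. Linearly constrained linear quadratic regulator from the viewpoint of kernel methods. *SIAM J. Control Optim.*, 59(4):2693–2716, 2021.

[3] P.-C. Aubin-Frankowski and A. Bensoussan. The reproducing kernel Hilbert spaces underlying linear SDE estimation, Kalman filtering and their relation to optimal control. arXiv:2208.07030, 2022.

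[4] A. J. Pritchard and D. Salamon. The linear quadratic control problem for infinite dimensional systems with unbounded input and output operators. *SIAM J. Control Optim.*, 25(1):121–144, 1987.

[5] I. Lasiecka and R. Triggiani. *Control Theory for Partial Differential Equations*, vol. I. Cambridge University Press, 2000.

[6] O. J. Staffans. Quadratic optimal control of stable well-posed linear systems. *Trans. Amer. Math. Soc.*, 349, 1997.

[7] M. Weiss and G. Weiss. Optimal control of stable weakly regular linear systems. *Math. Control Signals Systems*, 10, 1997.

[8] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

[9] R. V. Bessonov. Wiener–Hopf operators admit triangular factorization. arXiv:1805.08115, 2018.

[10] D. R. Larson. Nest algebras and similarity transformations. *Ann. of Math.*, 121, 1985.

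[11] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5, 1971.

[12] V. I. Gurarii and N. I. Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces. *Izv. Akad. Nauk SSSR Ser. Mat.*, 35, 1971.

[13] R. C. James. Super-reflexive spaces with bases. *Pacific J. Math.*, 41, 1972.

[14] M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.*, 91, 2022.

[15] A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proc. Amer. Math. Soc.*, 32, 1972.

[16] J.-L. Lions. *Optimal Control of Systems Governed by Partial Differential Equations*. Springer, 1971.

[17] C. A. Micchelli and M. Pontil. On learning vector-valued functions. *Neural Computation*, 17(1):177–204, 2005.
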